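\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\jet}{\mathrm{j}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adaptive Tracking Control for State Constrained Pure-Feedback Systems With Arbitrarily Long Unknown Input Delay via Safe Learning From Near Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper designs an adaptive tracking controller for $n$th-order pure-feedback systems with state and input constraints. The nonlinearities, the control directions and a constant input delay $\tau$ are all unknown. The delay is not approximated, and its known upper bound $\tau_M$ may be arbitrarily large. We assume exact state measurement, known bounds on the derivatives of the plant, including a Lipschitz constant $L$ in the state, and previewed references from a known, star-shaped, strictly feasible family. Suppose that the initial distance to a known equilibrium and the disturbances during a finite learning period are at most $ce^{-3L\tau_M}$, and that later disturbances are at most $ce^{-L\tau_M}$. Then the constraints hold at all times. The asymptotic gain from the disturbance to the tracking error is arbitrarily close to $(e^{L\tau}-1)/L$, with $c$ depending on the required closeness. Without disturbances the error tends to zero. Worst-case examples show that no causal controller improves this gain or the exponent $1$, and that the exponent $3$ cannot be lowered below $3-1/(n+1)$. Hence $3$ is the smallest exponent valid for all orders. The controller searches an infinite-dimensional set of models, and no computational efficiency is claimed.
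\end{abstract}

\section{Introduction}

Adaptive control is meant for plants whose dynamics must be learned while they operate. For nonlinear systems of triangular structure, backstepping made its design systematic \cite{kkk}. Function approximators extended the method to pure-feedback systems with unknown nonlinearities \cite{gewang}, and approximation-free designs with prescribed performance followed \cite{br}. State constraints are commonly enforced by barrier Lyapunov functions \cite{tee,liutong}, subject to a feasibility check on the virtual controls.

Input delay is often brought into these designs through a Pad\'e approximation \cite{li}. Wu and Wang \cite{wuwang} take this route for pure-feedback systems with full state constraints, bounded disturbances, a known delay and known control directions. They state that all signals are bounded, that the constraints are kept, and that the tracking error can be made arbitrarily small. Their analysis, however, concerns the Pad\'e model. Its auxiliary state obeys $\dot\chi=(2/\tau)\chi-(4/\tau)(\chi-u)$, so regulating $\chi-u$ leaves an unstable mode that their Lyapunov function does not contain. Moreover, for the delayed plant itself, disturbances of a fixed size can impose a positive error on every controller (Theorem~\ref{th:lower}(a)). The claim therefore has to be corrected before it can be strengthened.

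Designs that keep the exact delay have generally required a short delay or a well-described plant. Berger, Bikas, Hachmeister and Rovithakis \cite{berger} treat uncertain nonlinear systems of any relative degree. Their delays are known and sufficiently small, their input matrix is close to a known one, and their error bound contains a correction term. Predictor feedback compensates long delays \cite{krstic}. It has been extended to unknown delays \cite{bpk,bhan}, also with safety guarantees \cite{zw}, when the vector field is known. Zhao, Wang and Lan \cite{zwl} obtain safe regulation with both the plant and the delay unknown, for linear plants with a measured actuator state and disturbances generated by an exosystem.

Our design also draws on learning-based control. Prajapat, K\"ohler, Zeilinger and Krause \cite{prajapat} explore unknown delay-free dynamics safely, starting from a set that one known policy keeps invariant for all candidate models. We use their observation that an exploratory plan is informative whether or not the plant follows it. No such initial policy is available here, so it has to be learned behind the delay. Ho, Le, Doyle and Yue \cite{ho} select models by projection onto nested consistent sets and obtain finitely many violations of the objective. We use that selection rule, together with set-membership bounds \cite{milanese} and Sokolov's idea of estimating a disturbance bound by its smallest unfalsified value \cite{sokolov}. Our second lower bound follows Xie and Guo \cite{xieguo} in choosing the nonlinearity only where the state has not yet been.

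To our knowledge, no earlier result keeps state constraints at all times and achieves tracking for a nonparametric, possibly unstable plant with an arbitrarily long unknown input delay. Let $L$ be the Lipschitz constant of the plant in the state, and let $\tau\le\tau_M$ be the delay. Under Assumptions~\ref{as:plant}--\ref{as:start} we prove the following.
\begin{enumerate}
\item One controller keeps all constraints if the initial offset and the disturbances during learning are at most $ce^{-3L\tau_M}$, and later disturbances are at most $ce^{-L\tau_M}$.
\item Its ultimate error is at most $(1+\varepsilon)\big((e^{L\tau}-1)/L+\varepsilon e^{L\tau}\big)\|d\|_\infty$, where $\varepsilon>0$ is prescribed and $c$ depends on $\varepsilon$. The size $\|d\|_\infty$ of the actual disturbance need not be known.
\item In the worst case, the gain $(e^{L\tau}-1)/L$ and the exponent $1$ are optimal, and the best exponent in place of $3$ lies in $[3-1/(n+1),3]$.
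\end{enumerate}
Unlike \cite{wuwang}, we require known bounds on the plant, $n$ derivatives and a preview of the reference, small disturbances, and a start near rest. Item 3 shows that the last two requirements are unavoidable for long delays. For short delays, designs such as \cite{berger} admit initial states and disturbances that our theorem does not cover.

Section~2 states the problem and prepares the tools. Section~3 constructs the controller in four steps, and Section~4 proves the main theorem. Section~5 contains an example and the lower bounds. Section~6 closes with open questions.

\section{Problem Statement and Preliminaries}

The plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\qquad i=1,\dots,n-1,\\
\dot x_n=f_n(\bar x_n,u(t-\tau))+d_n(t),\\
y=x_1,
\end{array}\right.
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$ and the state $x=\bar x_n$ is measured exactly. With $z(t)=(x(t),u(t-\tau))$ it reads $\dot x=f(z)+d$. The constraints are
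\[
z(t)\in Q=\prod_{i=1}^{n+1}[-k_{ci},k_{ci}].
\]
The last factor bounds the input. If only the states are constrained, the designer chooses it. We write $Q_\mu$ for the box with half-widths $k_{ci}-\mu$, $|\cdot|$ for the maximum norm, and $\|f\|=\max_Q|f|$.

The jet of a signal $r$ is $\jet r=(r,\dot r,\dots,r^{(n)})$. Without disturbances, $\jet y=\Lambda_f(z)$, where
\begin{equation}\label{Lambda}
\Lambda_{f,1}=z_1,\qquad \Lambda_{f,j+1}=\sum_{i=1}^{j}\frac{\partial\Lambda_{f,j}}{\partial z_i}\,f_i,\quad j=1,\dots,n.
\end{equation}
The objective is to keep $z(t)\in Q$ for all $t\ge0$ while $y$ tracks a reference $y_d$.

\begin{assumption}\label{as:plant}
We have $f(0)=0$, and there are known constants $g,L,M>0$ such that the following hold on $Q$. The map $f$ is $L$-Lipschitz in $x$ and $M$-Lipschitz in $z$. The partial derivatives of $f_i$ of orders $1,\dots,n-i+1$ are bounded by $M$ and are $M$-Lipschitz. Finally, $|\partial f_i/\partial z_{i+1}|\ge g$. The signs $s_i$ of these last derivatives are unknown.
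\end{assumption}

\begin{assumption}\label{as:ref}
A nonempty bounded set $\cY\subset\R^{n+1}$ and a margin $\mu>0$ are known, with $\lambda\cY\subset\cY$ for $0\le\lambda\le1$ and
\begin{equation}\label{feas}
\cY\subset\Lambda_f(Q_\mu).
\end{equation}
A reference is a function $y_d\in C^n(\R)$ whose jets all lie in $\cY$. At time $t$ the controller knows $y_d$ up to time $t+\tau_M$.
\end{assumption}

Points of $\cY$ that are not jets of any reference are discarded. This changes neither the references nor the validity of Assumption~\ref{as:ref}. We put $\cY^\rho=\{Y+Y':Y\in\cY,\ |Y'|\le\rho\}$, which is again star-shaped.

\begin{assumption}\label{as:start}
The delay is an unknown constant in $(0,\tau_M]$, with $\tau_M$ known, and $u(t)=0$ for $t<0$. The disturbance is measurable. With $\nu$ and $T_*$ given by \eqref{param} and \eqref{Tstar} below,
\[
|x(0)|\le\nu^3,\qquad |d(t)|\le\nu^3\ \ (0\le t\le T_*),\qquad |d(t)|\le\nu\ \ (t>T_*).
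\]
\end{assumption}

Fix an accuracy parameter $\varepsilon\in(0,1]$ and put
\[
E=e^{L\tau_M},\qquad \Gamma=\frac{e^{L\tau}-1}{L}\le\frac EL .
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,g,L,M,Q,\cY,\mu,\varepsilon$, and never on $\tau$ or $\tau_M$. The same is true of the constants produced by Lemmas~\ref{le:flat}--\ref{le:gain}.

Let $\cF$ be the set of all pure-feedback maps that satisfy Assumption~\ref{as:plant} and \eqref{feas}. Its elements are called models. For $F\in\cF$, the function $\Lambda_{F,j}$ is a fixed polynomial in the derivatives of the $F_i$ of order at most $j-1-i$. Hence $\Lambda_F$ is $C^1$ with a uniformly bounded Jacobian. By the Arzel\`a--Ascoli theorem, $\cF$ is compact for $\|\cdot\|$. Here \eqref{feas} passes to limits because $Q_\mu$ is compact.

Let $\pi$ be the coordinatewise projection onto $Q$. We extend every model, including $f$, to $\R^{n+1}$ by
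\[
F_i(\zeta)=F_i(\pi\zeta)+s_ig\,\big(\zeta_{i+1}-(\pi\zeta)_{i+1}\big),
\]
using its own signs $s_i$. The extension keeps the Lipschitz constants $L$ and $M$, and the slopes of $s_iF_i$ in $\zeta_{i+1}$ lie in $[g,M]$. Two models with the same signs differ by at most $\|F-G\|$ everywhere. We shall prove that $z$ stays in $Q$, so extending $f$ does not alter the plant's trajectory.

\begin{lemma}[Interpolation inequality, see \cite{nirenberg}]\label{le:interp}
Let $R$ be a cube and let $\Delta$ have bounded weak derivatives on $R$ up to order $m$. For $0\le j\le m$,
\[
\|D^j\Delta\|_\infty\le C_{R,m}\big(\|\Delta\|_\infty+\|\Delta\|_\infty^{1-j/m}\|D^m\Delta\|_\infty^{j/m}\big),
\]
where $C_{R,m}$ depends only on $m$ and on the dimension and side length of $R$.
\end{lemma}

The next lemma is a uniform version of the flatness \cite{fliess} of triangular systems.

\begin{lemma}\label{le:flat}
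There is $\rho_1>0$ such that every $F\in\cF$ satisfies $\cY^{\rho_1}\subset\Lambda_F(Q_{\mu/2})$ and
\begin{equation}\label{bilip}
c|\zeta-\zeta'|\le|\Lambda_F(\zeta)-\Lambda_F(\zeta')|\le C|\zeta-\zeta'|,\qquad \zeta,\zeta'\in Q .
\end{equation}
Let $\phi_F=\Lambda_F^{-1}$. Then $\phi_F(0)=0\in Q_\mu$. If $r\in C^n$ has its jets in $\cY^{\rho_1}$, then $\hat z=(\hat x,\hat v)=\phi_F(\jet r)$ satisfies $\dot{\hat x}=F(\hat z)$ and $\hat x_1=r$.
\end{lemma}

\begin{proof}
The Jacobian of $\Lambda_F$ is bounded and lower triangular. Its $j$th diagonal entry is $\prod_{i<j}\partial F_i/\partial z_{i+1}$, which has constant sign and modulus at least $g^{j-1}$. Its average along any segment therefore has a bounded inverse, which gives \eqref{bilip}.

By the inverse function theorem, a segment of length at most $\rho_1$ that starts in $\Lambda_F(Q_\mu)$ can be lifted as long as the lift remains inside $Q$. By \eqref{bilip}, the lift moves by at most $\rho_1/c$. It suffices to take $\rho_1=c\mu/2$. The assertion about the origin follows from $\Lambda_F(0)=0\in\cY$ and \eqref{feas}.

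The first $n$ components of $\Lambda_F$ form a local $C^1$ diffeomorphism $\Lambda^\circ$ of the variable $x$, and $\Lambda^\circ(\hat x)=(r,\dots,r^{(n-1)})$. Differentiating and using \eqref{Lambda} gives $D\Lambda^\circ\,\dot{\hat x}=(\dot r,\dots,r^{(n)})=D\Lambda^\circ\,F(\hat z)$.
\end{proof}

\begin{lemma}\label{le:loop}
There are $\rho\in(0,\rho_1]$, $T\ge1$ and $\beta\in(0,\mu/2]$ with the following properties.
\begin{enumerate}
\item[(a)] Every $Y\in\cY^\rho$ equals $\jet r(T)$ for some $r\in C^n[0,2T]$ whose jets lie in $\cY^{\rho_1}$ and vanish at both endpoints.
\item[(b)] For every $t_0$ and every reference, multiplication by a fixed ramp shifted to $t_0$ gives $r\in C^n(\R)$ with jets in $\cY^{\rho/2}$, such that $r=0$ up to $t_0$ and $r=y_d$ from $t_0+T$ on.
\item[(c)] For $F,G\in\cF$ and $Y\in\cY^{\rho/2}$, the cube $R$ of radius $\beta$ about $\phi_F(Y)$ lies in $\phi_F(\cY^\rho)$, and
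\[
|\phi_G(Y)-\phi_F(Y)|\le C\max_R|G-F|^{1/n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. By the Leibniz rule and star-shapedness, $\chi(s/T)y_d(s)$ has its jets in $\cY^{C/T}$ for every reference. Write $Y=\jet y_d(0)+\jet p(0)$, where $y_d$ is a reference and $p$ is a polynomial of degree at most $n$ with $|\jet p(0)|\le\rho$. The function $\chi(s/T)y_d(s)+\chi(s)p(s)$ has jet $Y$ at $0$, and its jets lie in $\cY^{C/T+C\rho}$. Choose $\rho$ small, then $T$ large, and shift time. This proves (a). The left half of $\chi(s/T)$, continued by $1$, gives (b).

The inclusion in (c) follows from \eqref{bilip} when $C\beta\le\rho/2$. Put $\eta=\max_R|G-F|\le C$. By Lemma~\ref{le:interp} with $m=n-i+1$, the derivatives of $G_i-F_i$ up to order $n-i$ are at most $C\eta^{1/n}$ on $R$. Hence $|\Lambda_G(\phi_F(Y))-Y|\le C\eta^{1/n}$, and \eqref{bilip} for $G$ finishes the proof.
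\end{proof}

The following high-gain construction is standard. We include its proof to obtain the exact form needed.

\begin{lemma}\label{le:gain}
For each sign pattern there are a row vector $K$, a norm $N$ on $\R^n$ with $|e_1|\le N(e)$, and $\theta\ge1$ with the following property. If $F\in\cF$ has this sign pattern and $e$ is absolutely continuous with
\[
\dot e=F\big(\hat z+(e,Ke)\big)-F(\hat z)+\omega
\]
for some signals $\hat z$ and $\omega$, then $\frac{d}{dt}N(e)\le-\theta N(e)+\theta\varepsilon|\omega|$ almost everywhere.
\end{lemma}

\begin{proof}
After changing the signs of coordinates we may assume that all $s_i=1$. Divided differences give
\[
\dot e_i=a_ie_{i+1}+\sum_{j\le i}a_{ij}e_j+\omega_i,\qquad e_{n+1}=Ke,\quad a_i\in[g,M],\quad |a_{ij}|\le M .
\]
Consider first the chain $\dot v_i=a_iv_{i+1}$. We construct positive definite quadratic forms $V_j(\bar v_j)\ge v_1^2$ and rows $k_j$ such that $v_{j+1}=k_j\bar v_j$ implies $\dot V_j\le-c|\bar v_j|^2$ for all admissible $a_i$. Take $V_1=v_1^2$ and $k_1=-1$. Given $V_j$ and $k_j$, put $p=v_{j+1}-k_j\bar v_j$, $V_{j+1}=V_j+p^2$ and $v_{j+2}=-\kappa p$. Then
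\[
\dot V_{j+1}\le-c|\bar v_j|^2+C|p||\bar v_j|+(C-2g\kappa)p^2 ,
\]
which is negative definite for large $\kappa$.

Now let $\lambda\ge1$, $v_i=\lambda^{1-i}e_i$, $Ke=\lambda^nk_nv$ and $N(e)=V_n(v)^{1/2}$. Then
\[
\dot v_i=\lambda a_iv_{i+1}+\sum_{j\le i}a_{ij}\lambda^{j-i}v_j+\lambda^{1-i}\omega_i,\qquad v_{n+1}=k_nv .
\]
Hence $\dot N\le-(c'\lambda-C')N+C'|\omega|$, with $c',C'$ independent of $\lambda$. Choose $\lambda$ so that $\theta=c'\lambda-C'\ge\max\{1,C'/\varepsilon\}$.
\end{proof}

Suppose that $\tau$ and the signs have been identified. Let $F$ be a model with these signs, and let $\hat z=(\hat x,\hat v)$ be continuous with $\dot{\hat x}=F(\hat z)$. We use the predictor feedback \cite{krstic}
\begin{equation}\label{law}
u(t)=\hat v(t+\tau)+Ke(t),\qquad e(t)=P(t)-\hat x(t+\tau).
\end{equation}
Here $P(t)=\xi(t+\tau)$, where $\dot\xi(s)=F(\xi(s),u(s-\tau))$ and $\xi(t)=x(t)$. On each interval of length $\tau$, the state is already determined by past inputs, and \eqref{law} is a Volterra equation for $u$ with a Lipschitz right-hand side. It therefore has a unique continuous solution. We switch laws only on half-open intervals $[t_0,t_1)$, so $u$ and $z$ are right-continuous.

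\begin{lemma}\label{le:pred}
Let \eqref{law} be used on $[t_0,t_1)$, and let $w=\dot x-F(z)$ be the residual of the model. For $t$ in this interval, almost everywhere in \eqref{p2},
\begin{align}
|x(t+\tau)-P(t)|&\le\Gamma\operatorname*{ess\,sup}_{[t,t+\tau]}|w|,\label{p1}\\
\tfrac{d}{dt}N(e(t))&\le-\theta N(e(t))+\theta\varepsilon e^{L\tau}|w(t)|,\label{p2}\\
|z(t+\tau)-\hat z(t+\tau)|&\le CN(e(t))+|x(t+\tau)-P(t)|.\label{p3}
\end{align}
For the first component of $z-\hat z$, \eqref{p3} holds with $C=1$.
\end{lemma}

\begin{proof}
Gronwall's inequality gives \eqref{p1}, and \eqref{p3} follows from \eqref{law}. For \eqref{p2}, continue $\xi$ to time $t+\tau+s$ with $s>0$ small. Applying Gronwall's inequality on $[t,t+s]$ and then on $[t+s,t+s+\tau]$ yields
\[
|P(t+s)-\xi(t+\tau+s)|\le e^{L(\tau+s)}\int_t^{t+s}|w| .
\]
Also $\xi(t+\tau+s)=P(t)+sF(P(t),u(t))+o(s)$, and $\dot\xi$ and $w$ are locally bounded. So $P$ is locally Lipschitz, and $\dot P=F(P,u)+\omega$ with $|\omega|\le e^{L\tau}|w|$ almost everywhere. Now apply Lemma~\ref{le:gain}.
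\end{proof}

\section{Controller Design}

The controller first identifies the delay and the linearization, which lets it hold the plant near rest. It then explores by excursions that return to rest, and finally tracks while refining its model. The design parameters are
\begin{equation}\label{param}
\nu=\frac{c_0}{E},\qquad \sigma=\frac{\nu}{E},\qquad h=\nu^2,\qquad \delta=\nu^3 .
\end{equation}
Thus $E\delta=c_0h$ and $h=c_0\sigma$. The constant $c_0\in(0,1)$ is decreased finitely many times below, independently of $\tau_M$. The generic constants $c,C$ do not depend on $c_0$. Steps 1--3 will end before $T_*$, so we use $|d|\le\delta$ in their analysis.

Once $\tau$ is known, the controller can form
\[
Z_t=\{0\}\cup\{z(s):0\le s<t\},\qquad
J_t(F)=\operatorname*{ess\,sup}_{[0,t]}|\dot x-F(z)|,\qquad
\cF_t=\{F\in\cF:J_t(F)\le\delta\}.
\]
All three are determined by the recorded state and input. For $t\le T_*$ we have $f\in\cF_t$. By right-continuity of $z$, every $F\in\cF_t$ is then within $2\delta$ of $f$ on $Z_t$. Therefore
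\begin{equation}\label{data}
|F(\zeta)-f(\zeta)|\le2\delta+2M\dist(\zeta,Z_t),\qquad F\in\cF_t,\ \zeta\in\R^{n+1}.
\end{equation}
We call the plant \emph{parked} at time $t$ if $|x(t)|\le\sigma$ and $u=0$ on $[t-\tau,t)$.

\medskip\noindent\textbf{Step 1: Identification near rest.}
Apply $u=h$ on $[0,1)$, and then $u=0$ until time $\tau+1$. This instant can be recognized as follows. On $[0,\tau]$ we have $|x|\le CE\delta=Cc_0h$, so for small $c_0$
\[
|\dot x_n|\le L|x|+\delta\le gh/4 .
\]
Just after $\tau$, continuity of $x$ gives $s_n\dot x_n\ge gh-L|x|-\delta>gh/2$. Thus $\tau$ is the largest $t$ for which $x_n$ is $(gh/2)$-Lipschitz on $[0,t]$, and it is known at every later instant.

On $[\tau,\tau+1]$, Gronwall's inequality gives $|z|\le Ch\le\sigma\le\mu/2$. So the constraints hold, and the plant is parked at $\tau+1$.

Write $Df(0)=[A\ \ b]$, and let $\dot\xi=A\xi+b$ with $\xi(0)=0$. Taylor's formula and Gronwall's inequality give
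\begin{equation}\label{lin}
|z(\tau+s)-h(\xi(s),1)|\le C(E\delta+h^2)\le Cc_0h,\qquad 0\le s<1 .
\end{equation}
The pair $(A,b)$ is controllable, because of its triangular pattern and its nonzero superdiagonal. If a row $q=(q_x,q_v)$ annihilates $(\xi(s),1)$ on $[0,1)$, then $q_v=0$ and $q_xe^{As}b\equiv0$, so $q=0$. The pairs with this pattern, entries at most $M$ in modulus and superdiagonal entries at least $g$ in modulus form a compact set. Hence
\[
\sup_{0\le s<1}|q\cdot(\xi(s),1)|\ge c|q|\quad\text{for every row }q .
\]
Now let $F\in\cF_{\tau+1}$, and let $q$ be a row of $DF(0)-Df(0)$. By \eqref{data} and Taylor's formula, $|q\cdot z(\tau+s)|\le2\delta+Ch^2$. With \eqref{lin} this gives $(c-Cc_0)h|q|\le2\delta+Ch^2$, so $|q|\le C\nu$. For small $c_0$, all models in $\cF_{\tau+1}$ therefore have the signs of $f$, which fixes the gain $K$. They also satisfy
\begin{equation}\label{local}
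|F(\zeta)-f(\zeta)|\le C(\nu+|\zeta|)\,|\zeta|,\qquad \zeta\in Q .
\end{equation}

\medskip\noindent\textbf{Step 2: Return to rest.}
Suppose that the plant is parked at $t_0$. Apply \eqref{law} with any fixed $F\in\cF_{\tau+1}$ and $\hat z=0$ on $[t_0,t_0+T_r)$, where
\[
\gamma=\frac1{2+2\tau_M},\qquad T_r=\frac1\gamma\ln\frac{\nu}{E\delta}=\frac1\gamma\ln\frac{E}{c_0^2}.
\]
Put $\psi(t)=E\delta+\nu e^{-\gamma(t-t_0)}\le2\nu$. We claim that there is a constant $B$, independent of $c_0$ and $\tau_M$, such that
\begin{equation}\label{env}
|z(t)|\le B\psi(t),\qquad t_0\le t<t_0+T_r+\tau .
\end{equation}
We use $e^{\gamma\tau}\le2$, $\gamma\le\theta/2$, and $\psi(s)\le e^{\gamma(t-s)}\psi(t)$ for $s\le t$.

On $[t_0,t_0+\tau)$ the input acting on the plant is zero, so $|z|\le E\sigma+\Gamma\delta\le(2+1/L)\psi$. Likewise $|e(t_0)|\le E\sigma=\nu$.

Suppose that \eqref{env} holds on $[t_0,t)$, where $t_0+\tau\le t<t_0+T_r+\tau$. If $c_0$ is small in terms of $B$, then $z\in Q$ on this interval, and \eqref{local} gives
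\[
|w|\le\delta+C(1+2B)\nu B\psi\le2\psi/E
\]
there. By \eqref{p1}, $|x(t)-P(t-\tau)|\le4\psi(t)/L$. By \eqref{p2},
\[
N(e(t-\tau))\le C\nu e^{-\theta(t-\tau-t_0)}+2\int_{t_0}^{t-\tau}\theta e^{-\theta(t-\tau-s)}\psi(s)\,ds\le C\psi(t).
\]
So \eqref{p3} gives $|z(t)|\le C'\psi(t)$ with $C'$ independent of $B$. Choose $B>\max\{C',2+1/L\}$ first and $c_0$ afterwards. By right-continuity, \eqref{env} then extends beyond $t$, which proves the claim.

In particular, the constraints hold. At $t=t_0+T_r$ the plant is \emph{settled}, by which we mean that
\begin{equation}\label{settled}
|z(s)|\le2BE\delta\le Cc_0h,\qquad t\le s<t+\tau ,
\end{equation}
whatever input is applied from time $t$ on.

\medskip\noindent\textbf{Step 3: Exploration.}
Each time Step 2 ends, at time $t$ say, test whether
\begin{equation}\label{stop}
\dist(\phi_F(Y),Z_t)\le h\qquad\text{for all }F\in\cF_t,\ Y\in\cY^\rho .
\end{equation}
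If so, put $t_*=t$ and go to Step 4. Otherwise choose $F$ and $Y$ that violate \eqref{stop}, and let $r$ be the signal through $Y$ from Lemma~\ref{le:loop}(a). The function
\[
\lambda\longmapsto\max_{0\le s\le2T}\dist\big(\phi_F(\lambda\,\jet r(s)),Z_t\big)
\]
is continuous on $[0,1]$. It vanishes at $0$ and exceeds $h$ at $1$. Choose $\lambda$ at which it equals $h$, and put $\hat z=(\hat x,\hat v)=\phi_F(\lambda\,\jet r)$. By Lemma~\ref{le:flat}, this is a trajectory of $F$ in $Q_{\mu/2}$ from $0$ to $0$. Apply $u(t+s)=\hat v(s)$ for $0\le s<2T$, followed by $u=0$ for a time $\tau$. We call this an experiment.

To analyze it, put $\tilde z(s)=z(t+\tau+s)$ and $h_1=\sup_{0\le s<2T}\dist(\tilde z(s),Z_t)$. The input components of $\tilde z$ and $\hat z$ agree. The derivative of the difference of their state components can be written in two ways:
\[
[f(\tilde z)-f(\hat z)]+(f-F)(\hat z)+d=[F(\tilde z)-F(\hat z)]+(f-F)(\tilde z)+d .
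\]
Apply \eqref{data}, \eqref{settled} and Gronwall's inequality to each form. Since $T$ does not depend on the delay,
\begin{equation}\label{dev}
|\tilde z(s)-\hat z(s)|\le C\big(c_0h+\min\{h,h_1\}\big),\qquad 0\le s<2T .
\end{equation}
The right-hand side is at most $Ch\le\sigma\le\mu/2$. So the constraints hold, and the plant is parked at $t+2T+\tau$. The controller then returns to Step 2.

Inequality \eqref{dev} also gives $h\le h_1+C(c_0h+h_1)$. For small $c_0$, each experiment thus visits a point of $Q$ at distance at least $ch$ from all earlier data. A $ch$-separated subset of $Q$ has at most $m_*=\lceil Ch^{-(n+1)}\rceil$ points. Define
\begin{equation}\label{Tstar}
T_*=(m_*+2)(2T+T_r+2\tau_M).
\end{equation}
This interval has room for Step 1 and $m_*+1$ experiments, with all their returns to rest and a final delay. The estimates above would apply to each of them. Hence \eqref{stop} holds after at most $m_*$ experiments, and $t_*+\tau+T\le T_*$.

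Since $f\in\cF_{t_*}$, the test \eqref{stop} holds for $f$ itself. By \eqref{data},
\begin{equation}\label{known}
|F-f|\le\eta:=2\delta+2Mh\quad\text{on }\Omega:=\phi_f(\cY^\rho),\qquad\text{for every }F\in\cF_{t_*}.
\end{equation}

\medskip\noindent\textbf{Step 4: Adaptive tracking.}
Let $r$ be the signal of Lemma~\ref{le:loop}(b) with $t_0=t_*+\tau$, and put $t_k=t_*+k$ for $k\ge0$. At time $t_k$, let $\ell_k$ be the smallest element of $\{0\}\cup\{(1+\varepsilon)^j:j\in\mathbb Z\}$ for which
\[
S_k=\{F\in\cF_{t_*}:J_{t_k}(F)\le\ell_k\}
\]
is nonempty. The set $\cF_{t_*}$ is compact, and $J_{t_k}$ is $1$-Lipschitz on it. So $\ell_k$ is well defined and $S_k$ is compact. Choose any $F^0\in S_0$, and use the adaptation law
\begin{equation}\label{adapt}
F^k\in\operatorname*{arg\,min}_{F\in S_k}\|F-F^{k-1}\|,\qquad k\ge1 .
\end{equation}
On $[t_k,t_{k+1})$, apply \eqref{law} with the model $F^k$ and the trajectory $\hat z^k=\phi_{F^k}(\jet r)$. We denote the predictor of $F^k$ by $P^k$.

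\section{Stability Analysis and Feasibility Check}

It remains to show that Step 4 keeps the constraints despite the changes of model, and to find its ultimate error.

\begin{theorem}\label{th:main}
Given $n,g,L,M,Q,\cY,\mu$ and $\varepsilon\in(0,1]$, there are $c_0,C_*>0$ such that the following holds for every $\tau_M>0$. Put $\nu=c_0e^{-L\tau_M}$. The learning time \eqref{Tstar} satisfies
\[
T_*\le C_*(1+\tau_M)^2e^{2(n+1)L\tau_M}.
\]
For every plant, delay, initial state, disturbance and reference satisfying Assumptions~\ref{as:plant}--\ref{as:start}, the controller of Section~3 has these properties.
\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, and $z(t)\in Q$ for all $t\ge0$.
\item[(ii)] $|y(t)-y_d(t)|\le\varepsilon$ for all $t\ge T_*$.
\item[(iii)] The ultimate error satisfies
\[
\limsup_{t\to\infty}|y(t)-y_d(t)|\le(1+\varepsilon)\Big(\frac{e^{L\tau}-1}{L}+\varepsilon e^{L\tau}\Big)\|d\|_\infty .
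\]
In particular, $y-y_d\to0$ if $d=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound on $T_*$ follows from \eqref{param} and \eqref{Tstar}. The extended closed loop has a global solution, and Section~3 established the constraints up to $t_*$.

\emph{Constraints.} Put $z^*=\phi_f(\jet r)$ and
\[
\Theta=E(\eta+\nu)+\eta^{1/n}\le C\big(c_0+c_0^{2/n}\big).
\]
We claim that $|z-z^*|\le\beta$ on $[t_*,\infty)$. On $[t_*,t_*+\tau)$ this follows from \eqref{settled}, because $z^*=0$ there.

Suppose that the claim holds on $[t_*,t)$, where $t\ge t_*+\tau$. By Lemma~\ref{le:loop}(c), $z\in\Omega$ on this interval. By \eqref{known}, the residual of every $F^k$ is then at most $\eta+\nu$ on it. Lemma~\ref{le:loop}(c) and \eqref{known} also give $|\hat z^k-z^*|\le C\eta^{1/n}$ at all times.

Let $k\ge1$ and $t_k\le t-\tau$. The Gronwall estimate \eqref{p1} holds for the predictor of any model, whichever input is applied. So $P^k(t_k)$ and $P^{k-1}(t_k)$ are both within $\Gamma(\eta+\nu)$ of $x(t_k+\tau)$. The jump of $N(e)$ at $t_k$ is therefore at most $C\Theta$. Similarly, \eqref{p1} and \eqref{settled} give $N(e(t_*))\le C\Theta$. Between jumps we use \eqref{p2}. The jumps are one time unit apart and $\theta\ge1$, so
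\[
N(e(t-\tau))\le C\Theta\sum_{j\ge0}e^{-j}+\varepsilon E(\eta+\nu)\le C\Theta .
\]
By \eqref{p1} and \eqref{p3},
\[
|z(t)-z^*(t)|\le C\Theta\le\min\{\beta/2,\varepsilon\}
\]
for small $c_0$. Right-continuity extends the claim beyond $t$, so it holds on $[t_*,\infty)$. Thus $z\in\Omega\subset Q$, which proves (i). The last display now holds for every $t\ge t_*+\tau$. Since $z_1^*=r=y_d$ for $t\ge T_*$, it proves (ii).

\emph{Ultimate error.} Since $J_{t_k}(f)\le\|d\|_\infty$, we have $\ell_k\le(1+\varepsilon)\|d\|_\infty$. The sequence $\ell_k$ is nondecreasing. It is either identically zero, or it can take only finitely many values once it is positive. Hence $\ell_k=\ell$ for all $k\ge k_0$, with some $\ell\le(1+\varepsilon)\|d\|_\infty$.

From $k_0$ on, the compact sets $S_k$ are nested. Their intersection $S$ is nonempty, and
\[
\alpha_k:=\max_{F\in S_k}\dist(F,S)\longrightarrow0 .
\]
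Every element of $S$ has residual at most $\ell$ almost everywhere on $[0,\infty)$. So the residual of $F^k$ is at most $\ell+\alpha_k$, in the future as well as in the past.

Since $S\subset S_{k+1}$, the law \eqref{adapt} gives $\|F^{k+1}-F^k\|\le\alpha_k$. At $t_{k+1}$, the predictor therefore jumps by at most $\Gamma\alpha_k$. By Lemma~\ref{le:loop}(c), the nominal trajectory jumps by at most $C\alpha_k^{1/n}$. Thus the jumps of $N(e)$ tend to zero, and \eqref{p2} yields $\limsup N(e)\le\varepsilon e^{L\tau}\ell$. Finally, $\hat z^k_1=r$ for every $k$. So \eqref{p1} and the first component of \eqref{p3} give
\[
\limsup_{t\to\infty}|y-y_d|\le(\Gamma+\varepsilon e^{L\tau})\,\ell ,
\]
which proves (iii).
\end{proof}

The feasibility check reduces to \eqref{feas}. This condition says that the undisturbed plant can reproduce each reference with margin $\mu$. It involves neither the delay nor any controller gain, whereas the check in \cite{wuwang} is a constrained program over the gains and the bounds on the filtered virtual controls. Any known equilibrium inside the constraints can be shifted to the origin. The proofs do not use the symmetry of $Q$.

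\section{Illustration and Worst-Case Examples}

All examples in this section are treated analytically. The first is the plant simulated in \cite{wuwang}:
\[
\dot x_1=0.2x_1+10x_2,\qquad
\dot x_2=0.6e^{-x_1^4x_2^2}+(10+0.5e^{-x_2^2})\,u(t-\tau)+0.4\sin u(t-\tau),
\]
with $k_{c1}=3.8$, $k_{c2}=6$ and $y_d=1.5\sin t+\cos t$. Its input slope is at least $9.6$, and $x=0$ is an equilibrium for an input $u_e$ with $|u_e|<0.07$. Let $\cY$ consist of the jets of $\lambda y_d$ for $0\le\lambda\le1$. Exact reproduction of these signals gives $|x_1|\le1.81$, $|x_2|\le0.22$ and $|\dot x_2|\le0.22$, and hence $|u|<0.09$. Take $u-u_e$ as the input and $k_{c3}=2$. Then \eqref{feas} holds with $\mu=1$. Theorem~\ref{th:main} therefore applies with any delay bound, provided that Assumption~\ref{as:start} holds about this equilibrium.

We now turn to the limits that every controller must obey. A controller here is any deterministic rule that assigns a measurable input $u(t)$ to the history $x|_{[0,t]}$, with $u=0$ before time $0$. It may know $\tau$, the control directions and the whole reference.

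Assume that $L>g$, $M\ge L+2g$ and $\mu<\min_ik_{ci}$. Assume also that $\cY$ lies in a ball about $0$ so small that Assumption~\ref{as:plant} implies \eqref{feas}. Such a ball exists by the lifting argument of Lemma~\ref{le:flat}, started at the origin. Write $\mathbf1=(1,\dots,1)$.

\begin{theorem}\label{th:lower}
For these data the following hold.
\begin{enumerate}
\item[(a)] There is a linear plant in $\cF$ with this property. For every $\tau>0$, every controller and all $D,T_0>0$, some disturbance with $|d|\le D$ and $d=0$ on $[0,T_0]$ forces either a constraint violation or
\[
\limsup_{t\to\infty}|y-y_d|\ge\frac{e^{L\tau}-1}{L}\,D .
\]
In particular, keeping the constraints against all such disturbances requires $D\le Lk_{c1}/(e^{L\tau}-1)$.
\item[(b)] There are $C,\tau_0>0$ with this property. Let $\tau\ge\tau_0$ and $a>0$. Suppose that a controller keeps $z(t)\in Q$ for all $t\ge0$ and all $f\in\cF$ with positive control directions, when $x(0)=a\mathbf1$ and $d=0$. Then
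\begin{equation}\label{lower}
a\le\exp\Big(-\Big(3-\frac1{n+1}\Big)L\tau+C\sqrt\tau\Big).
\end{equation}
The same holds if instead $x(0)=0$, $d=a\mathbf1$ on $[0,1]$, and $d=0$ afterwards.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the plants
\begin{equation}\label{hard}
f_i=(L'-g)x_i+gx_{i+1}\quad(i<n),\qquad f_n=L'x_n+b\,u(t-\tau)+W(x_1),
\end{equation}
with $b\in\{g,2g\}$. Let $A$ be the state matrix of the linear part, so that $A\mathbf1=L'\mathbf1$. The function $e^{-L't}(e^{At})_{1n}$ is the step response of $n-1$ first-order lags with rate $g$. It is nondecreasing and positive for $t>0$. Hence
\begin{equation}\label{growth}
(e^{At})_{1n}\ge ce^{L't},\qquad t\ge1 .
\end{equation}

(a) Take $L'=L$, $b=g$ and $W=0$. The input acting on $[k\tau,(k+1)\tau)$ is fixed by the history up to $k\tau$. The two choices $d=\pm D\mathbf1$ on this interval give values of $y((k+1)\tau)$ that differ by $2\Gamma D$. One of them is at distance at least $\Gamma D$ from $y_d((k+1)\tau)$. Make that choice successively for all $k$ with $k\tau>T_0$. Choosing the value farther from $0$ instead gives the last assertion.

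(b) Let $\tau$ be large and put $L'=L-1/\tau>g$. Fix a smooth nondecreasing function $H$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. A \emph{level} is a number $p=2^j\le k_{c1}$ with $j\in\mathbb Z$. A \emph{step} at level $p$ is a function
\[
x_1\longmapsto\varsigma H_p(\varsigma x_1),\qquad H_p(s)=c_1\tau^{-1}p^2H(s/p),\qquad\varsigma=\pm1 .
\]
Let $W$ be a finite sum of steps at distinct levels. The derivatives of these steps have disjoint supports. For a small constant $c_1$ we thus have $0\le W'\le1/\tau$ and $|W''|\le M$. Every such plant \eqref{hard} belongs to $\cF$, so the controller keeps it in $Q$.

For a given plant, let $t(p)$ be the first time at which $|x_1|=p$. Call $p$ \emph{fast} if it is reached and $\tau\le t(p/2)<t(p)\le t(p/2)+\sqrt\tau$. Put $m=\lceil\sqrt\tau\rceil$. We use the following observation twice.

\begin{quote}
$(*)$ If $t_0\ge\tau$, $|x_1|\le2^{-m-2}X$ on $[0,t_0]$, and $|x_1(t_0+\tau)|\ge X>0$, then some level $p>2^{-m}X$ is fast.
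\end{quote}
Indeed, consider the $m$ largest powers of two that do not exceed $X$. Their intervals $[t(p/2),t(p)]$ lie in $[t_0,t_0+\tau]$ and have disjoint interiors. One of them has length at most $\tau/m$.

\emph{An unknown gain produces a fast level.} Take $W=0$. For both values of $b$ we have $x(t)=ae^{L't}\mathbf1$ on $[0,\tau]$, so the controller issues the same input there. By linearity,
\[
2x^{(b=g)}(2\tau)-x^{(b=2g)}(2\tau)=ae^{2L'\tau}\mathbf1 .
\]
For one value of $b$, therefore, $|x_1(2\tau)|\ge ae^{2L'\tau}/3$. Fix this $b$. For large $\tau$, $(*)$ applies with $t_0=\tau$ and gives a fast level
\begin{equation}\label{first}
p\ge a\,e^{2L\tau-C\sqrt\tau}.
\end{equation}

\emph{An unknown nonlinearity produces a higher one.} Suppose that $p$ is fast for a plant whose steps all have levels below $p$. Put $t_0=t(p/2)$ and $\varsigma=\operatorname{sign}x_1(t(p))$.

By \eqref{hard} and the constraints, $|x_1^{(n)}|\le C$. Also $|x_1|\le p$ on $[t(p)-1,t(p)]$. Lemma~\ref{le:interp} gives $|\dot x_1|\le Cp^{1-1/n}$ on this interval. Hence $\varsigma x_1\ge3p/4$ on an interval of length $cp^{1/n}$ ending at $t(p)$. That interval lies in $[t_0,t_0+\sqrt\tau]$.

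Add the step $\varsigma H_p(\varsigma x_1)$ to $W$, and let $\tilde x$ be the resulting trajectory. The two plants agree where $|x_1|\le p/2$. So their trajectories agree up to $t_0$, and the inputs acting on them agree up to $t_0+\tau$. On $[t_0,t_0+\tau]$, the difference $\Delta=\varsigma(\tilde x-x)$ satisfies
\[
\dot\Delta=A\Delta+\big(q(t)\Delta_1+H_p(\varsigma x_1)\big)\mathbf e_n,\qquad\Delta(t_0)=0 .
\]
Here $\mathbf e_n$ is the last unit vector, and $q\ge0$ is a divided difference of the new nondecreasing nonlinearity. The off-diagonal coefficients and the forcing are nonnegative, so $\Delta\ge0$ componentwise. Dropping the term $q\Delta_1$ in the variation of constants formula and using \eqref{growth},
\[
\Delta_1(t_0+\tau)\ge c\,\tau^{-1}p^{2+1/n}e^{L'(\tau-\sqrt\tau)}=:2X .
\]
For one of the two plants, $|x_1(t_0+\tau)|\ge X$. There is a constant $C_1$ such that $X\ge2^{m+1}p$ whenever
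\begin{equation}\label{thr}
p^{1+1/n}\ge e^{-L\tau+C_1\sqrt\tau}.
\end{equation}
In that case, $(*)$ gives that plant a fast level above $2p$, and all its steps have levels at most $p$.

Condition \eqref{thr} persists as $p$ grows. If it held for the level in \eqref{first}, we could repeat the construction until $|x_1|$ exceeded $k_{c1}$, a contradiction. So that level violates \eqref{thr}, and
\[
a\,e^{2L\tau-C\sqrt\tau}\le\exp\Big(\frac{n}{n+1}\big(-L\tau+C_1\sqrt\tau\big)\Big).
\]
This is \eqref{lower}. In the variant with a disturbance pulse, the free response is nondecreasing and equals $a(1-e^{-L'})e^{L't}\mathbf1/L'$ for $t\ge1$. The same proof applies, with $a$ changed by a constant factor.
\end{proof}

Part (a) shows that the gain in Theorem~\ref{th:main}(iii) is optimal in the limit $\varepsilon\to0$, and that the tolerance $e^{-L\tau_M}$ after learning has the optimal order. Both statements hold even against controllers that know the plant. By part (b), if Theorem~\ref{th:main}(i) held with $ce^{-\kappa L\tau_M}$ in place of $\nu^3$, either for the initial state or for the early disturbances, then $\kappa\ge3-1/(n+1)$. No exponent below $3$ is therefore valid for all orders.

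\section{Conclusion}

A pure-feedback plant with unknown nonlinearities, unknown control directions and an arbitrarily long unknown input delay can learn to track without ever violating its constraints. This requires known bounds on the plant and the delay, strictly feasible previewed references from a star-shaped family, and an initial offset and disturbances that are exponentially small in the delay bound. The ultimate error comes arbitrarily close to the worst-case optimum for a known plant, and it vanishes without disturbances.

For a fixed order $n$, we have located the best learning exponent only within $[3-1/(n+1),3]$. Known bounds on higher derivatives of $f_n$ might lower it. Measurement noise, time-varying delays, the optimal learning time and an efficient implementation also remain open.

\end{document}
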